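# The Two-Walker Lock: Near-Tight Lower Bounds for Adversarial MDPs Whose Losses Depend on the Transition Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic adversarial Markov decision processes with horizon $L$, $X$ states in total, and $A$ actions. Zhang (2026) obtained the minimax regret $\tilde O(L\sqrt{XAT})$ over $T$ episodes under unknown transitions and bandit feedback. The losses there are arbitrary, but independent of the random transitions. We show that this independence cannot be dropped. Let every state-action pair draw its successor independently from a fixed transition, and let the losses depend on these draws through a single bit. Then regret $\varepsilon LT$ requires $\exp(\Omega(\min\{L,\sqrt{X\log(1/\varepsilon)}\}))$ episodes, even with a known transition and full-information feedback. We match this exponent up to logarithmic factors, under arbitrary dependence, an unknown transition, and bandit feedback. Nearly the same hardness holds with logarithmically many states per layer. Even losses that look back only one layer force regret nearly linear in $X$.

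## 1 Introduction

Adversarial Markov decision processes (MDPs) describe sequential decisions with stable dynamics and changing costs. A learner crosses a layered MDP once per episode, for $T$ episodes. The transition is fixed, while each episode has its own loss function. The learner is judged by its regret against the best single policy.

Write $L$ for the horizon, $X$ for the total number of states, and $A$ for the number of actions. With bandit feedback and a known transition, the minimax regret is $\tilde\Theta(\sqrt{LXAT})$ (Zimin and Neu, 2013). For an unknown transition, Jin et al. (2020a) proved $\tilde O(LX\sqrt{AT})$, and Kulkarni et al. (2026) proved $\tilde O(L^{5/2}\sqrt{XAT})$. The algorithm B²OMD of Zhang (2026) attains $\tilde O(L\sqrt{XAT})$ in expectation, and Li and Tsuchiya (2026) attain this rate with high probability. It matches the lower bound of Jin et al. (2018) and Domingues et al. (2021).

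Since the rate is optimal, we examine its assumptions. The losses are fixed before the transitions are drawn, so the two are independent. This can fail without any hostile intent. Suppose that several agents share an environment, and that agents who take the same action at the same state in an episode reach the same successor. If the cost of a state depends on who else is there, it depends on the draws that moved the other agents. Such losses ignore the learner and need no foresight, and the learner's own transitions keep their usual law. We therefore ask:

> *Does the guarantee of B²OMD extend to losses that depend on the transition noise? If not, how many episodes does learning take?*

**Contributions.** No bound of the form $\mathrm{poly}(L,X,A)\,T^{1-c}$ extends, for any constant $c>0$. For $X\ge4L$ and $2^{-L}\le\varepsilon\le2^{-8}$, the number of episodes needed for regret $\varepsilon LT$ is

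$$\exp\Big(\tilde\Theta\big(\min\{L,\sqrt{X\log(1/\varepsilon)}\}\big)\Big).$$

The lower bound uses a known transition, full-information feedback, i.i.d. episodes, and only two loss functions. We prove two further lower bounds. For every $\kappa>0$, MDPs with $O_\kappa(\log X)$ states per layer can require $\exp(X^{1/2-\kappa})$ episodes. Losses that depend only on the draws of the preceding layer can force regret $\Omega(X\sqrt{AT}/\log X)$, which already undoes the factor $\sqrt X$ saved by B²OMD.

The proofs have three main ingredients:

1. a loss defined by the difference of two random walkers, which hides all partial progress toward a secret action sequence;
2. a recursive version of this construction for narrow MDPs;
3. a sub-Gaussian bound on the high-degree part of a trajectory, viewed as a function of the noise, which limits what any loss can hide.

### 1.1 Related Work

**Changing transitions and shared noise.** The closest lower bounds concern adversarial transitions, where a constant number of states per layer forces $2^{\Omega(L)}$ episodes (Tian et al., 2021; Liu et al., 2022; Schlisselberg et al., 2026). We borrow the idea of a secret action sequence from that literature. If their changing transitions are viewed as noise, the successors of different pairs are dependent. Our upper bound shows that this dependence is needed: with independent successors, the exponent falls from $L$ to $\tilde O(\sqrt L)$. The shared environment above is the non-fresh randomness model of Lancewicki et al. (2022), who do not let losses depend on the draws. Rosenberg and Mansour (2019) allow the loss of a pair to depend on its own successor.

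**Low-degree approximation.** Bshouty and Tamon (1996) learn monotone functions of $n$ bits in time $2^{\tilde O(\sqrt n)}$. They pass from a bound on squared influences to a degree bound by Cauchy–Schwarz, and we use a higher-order form of that step. Dachman-Soled et al. (2015) derive hardness of agnostic learning from bounded functions with no low-degree part, which our narrow construction also uses. Our learner is built from standard tools: optimal design (Kiefer and Wolfowitz, 1960) and exponential weights with an approximated kernel (Chatterji et al., 2019).

## 2 Preliminaries

**Problem setting.** The states form nonempty layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_L=\{x_L\}$, and $h(x)$ is the layer of $x$. The action set is $\mathcal A$, and $L,A\ge2$. For each pair $(x,a)$ with $x\neq x_L$, the transition $P(\cdot|x,a)$ is a distribution on the next layer.

Episode $t$ has a *table* $\xi_t$ of independent entries $\xi_t(x,a)\sim P(\cdot|x,a)$. Playing $a$ at $x$ leads to $\xi_t(x,a)$. The learner chooses, possibly at random, a policy $\pi_t$ from the set $\Pi$ of deterministic policies. This covers stochastic policies, whose actions can be drawn in advance.

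The learner sees its trajectory but not the rest of the table. Under bandit feedback it also sees the losses along the trajectory. Under full-information feedback it sees the whole loss function.

**Noise-dependent losses and regret.** Before the interaction, the adversary fixes for each $t$ the conditional law, given $\xi_t$, of a loss function $\ell_t$ on pairs with values in $[0,1]$. The variables $(\xi_t,\ell_t)$ are independent across episodes and independent of the learner's randomness.

Let $F_\pi(\xi)$ be the indicator vector of the pairs that $\pi$ visits under the table $\xi$. Define

$$J_t(\pi)=\mathbb E\langle F_\pi(\xi_t),\ell_t\rangle,\qquad \mathrm{Reg}=\mathbb E\sum_{t=1}^TJ_t(\pi_t)-\min_{\pi\in\Pi}\sum_{t=1}^TJ_t(\pi).$$

Deterministic losses recover the setting of Zhang (2026). The losses have *memory* $m$ if each $\mathbb E[\ell_t(x,a)\mid\xi_t]$ depends only on entries in layers $h(x)-m$ and later. All losses have memory $L-1$.

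Let $T^\star(\varepsilon)$ be the least $T_0$ with the following property. For every $T\ge T_0$, some learner with bandit feedback and no knowledge of $P$ has $\mathrm{Reg}\le\varepsilon LT$ on all instances with the given $L,X,A$.

**Two standard tools.** A function $f$ of independent variables has an orthogonal Efron–Stein decomposition $f=\sum_If_I$ (O'Donnell, 2014, Chapter 8). Here $f_I$ depends only on the variables in $I$. Let $D_if=f-\mathbb E_if$, where $\mathbb E_i$ averages variable $i$, and let $D_J=\prod_{i\in J}D_i$. Then

$$\mathbb E[f\mid\text{variables in }J]=\sum_{I\subseteq J}f_I,\qquad D_Jf=\sum_{I\supseteq J}f_I.\tag{1}$$

Exponential weights, $p_t(\pi)\propto\exp(-\eta\sum_{s<t}\hat J_s(\pi))$, satisfies for every $\pi^\star\in\Pi$

$$\sum_t\Big(\sum_\pi p_t(\pi)\hat J_t(\pi)-\hat J_t(\pi^\star)\Big)\le\frac{X\log A}{\eta}+\frac\eta2\sum_tv_t.\tag{2}$$

One may take $v_t=B^2$ if $|\hat J_t|\le B$, or $v_t=\sum_\pi p_t(\pi)\hat J_t(\pi)^2$ if $\hat J_t\ge0$ (Cesa-Bianchi and Lugosi, 2006).

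**Other notation.** We write $\|f\|^2=\mathbb Ef^2$, and $q^\pi=\mathbb EF_\pi$ is the occupancy measure. For vector-valued functions of a table drawn from a transition $Q$, let $\langle F,G\rangle_Q=\mathbb E\langle F(\xi),G(\xi)\rangle$, with norm $\|\cdot\|_Q$. Set $\iota=\lceil\log_2(2L)\rceil\ge2$. In our results, $\tilde\Theta$ hides powers of $\log(XA)$.

## 3 The Two-Walker Lock

We first locate the use of independence in B²OMD (Section 3.1). We then explain the construction (Section 3.2), define it (Section 3.3), and state the results (Section 3.4).

### 3.1 Review of B²OMD

B²OMD plays one policy for a block of episodes. It estimates a value function from the losses in one half of the block and evaluates it on the successors seen in the other half. Pairing losses with transitions from different episodes recovers only the first term of

$$J_t(\pi)=\langle q^\pi,\mathbb E\ell_t\rangle+\sum_{x,a}\mathrm{Cov}\big(F_\pi(\xi_t)(x,a),\ \ell_t(x,a)\big).$$

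With memory zero, the covariances vanish, because reaching $x$ depends only on earlier layers. In our construction the first term is the same for every policy, and all the signal lies in the covariances.

### 3.2 General Idea: Cancelling Partial Progress with a Second Walker

Take $k$ layers of width $S$ with uniform transitions. Let a walker follow a secret action sequence through the episode's table, and reward the learner for ending where the walker ends.

This instance is easy. A learner that matches only the last $j\ll S$ secret actions merges with the walker with probability about $j/S$. It can therefore recover the secret backward, one action at a time.

We add a second walker that follows the same actions from a random starting point, and give it the opposite sign. A single secret action that the learner does not play makes the two walkers exchangeable from the learner's point of view, so their contributions cancel exactly. A learner that plays the whole sequence is the first walker, and it gains unless the walkers have merged. They stay apart with probability $e^{-\Theta(k/S)}$. With $kS\approx X$ this is $e^{-\Theta(k^2/X)}$, which explains the threshold $\sqrt X$.

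### 3.3 Designing the Transition and the Losses

Assume $X\ge4L$, fix $2\le k<L$, and let $S=\lfloor X/(2k)\rfloor\ge2$.

Layers $1,\dots,k-1$ have $S$ states each. Layers $k,\dots,L-1$ have two states each, forming two *lanes* labelled $\pm1$. In layers $0,\dots,k-1$, every action leads to a uniform state of the next layer. From layer $k$ on, every action stays in its lane until $x_L$. This uses at most $X$ states. Here and below, unreachable states make up the remainder.

Let $\rho=\frac12(1-1/S)^{k-1}$. Fix a gap $0<\Delta\le\rho/2$ and a secret $a^\star=(a^\star_0,\dots,a^\star_{k-1})\in\mathcal A^k$.

In each episode, the first walker starts at $x_0$ and the second at an independent uniform state of layer 1. Both play $a_h^\star$ in layer $h$ and use the episode's table. Let $y$ and $y'$ be the lanes they reach. Draw a sign $b$ with conditional mean

$$\frac\Delta\rho\,(y-y')\in[-1,1].$$

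Every pair in lane $-b$ has loss one, and all other losses are zero.

**Lemma 3.1.** *Given the learner's trajectory, its lane equals $b$ with probability $\frac12+\Delta$ if its first $k$ actions are $a^\star$, and with probability $\frac12$ otherwise.*

*Proof.* Conditioning on the trajectory fixes one entry per layer. The other entries remain independent, with their original laws.

Suppose the learner's action in some layer $h<k$ differs from $a_h^\star$. Then no entry $\xi(x,a_h^\star)$ of that layer is fixed. In layer $h+1$, the walkers either coincide or occupy independent uniform states. Their positions there are thus exchangeable and independent of the later entries. The later entries move both walkers by the same map. Hence $y-y'$ has conditional mean zero, and $b$ is a fair sign.

Now suppose the learner plays $a^\star$, so that its lane is $y$. While the second walker is apart from the first, it reads only unfixed entries. It therefore stays apart through layer $k$ with probability $\rho$. The conditional mean of $by$ is $(\Delta/\rho)\cdot2\rho=2\Delta$. ∎

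### 3.4 Lower Bounds and a Matching Guarantee

**Theorem 3.2.** *Let $X\ge4L$ and $2\le k<L$. For every $T$ and every learner, even one that knows $P$ and has full-information feedback, some instance of Section 3.3 gives*

$$\mathrm{Reg}\ge\frac{L-k}{16}\min\Big\{e^{-5k^2/X}\,T,\ \sqrt{A^kT}\Big\}.$$

No other transition or form of dependence does substantially better for the adversary.

**Theorem 3.3.** *For every $\varepsilon\in(0,1)$,*

$$\log T^\star(\varepsilon)=O\Big(\min\Big\{L\log A,\ \sqrt{X\iota\log(XA/\varepsilon)}\,\log(XA)\Big\}+\log(X/\varepsilon)\Big).$$

**Corollary 3.4.** *If $X\ge4L$ and $2^{-L}\le\varepsilon\le2^{-8}$, then*

$$\log T^\star(\varepsilon)=\tilde\Theta\big(\min\{L,\sqrt{X\log(1/\varepsilon)}\}\big).$$

At constant accuracy, the lock needs layers about as wide as the secret is long. One might therefore expect narrow MDPs to be easy. The next theorem shows that their exponent is still nearly $\sqrt X$.

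**Theorem 3.5.** *Fix $\kappa\in(0,1/2)$. For all sufficiently large $L$, there is an MDP with $O_\kappa(\log L)$ states per layer with the following property. For every $T\le A^{L^{1/2-\kappa}}$ and every learner, even one that knows $P$ and has full-information feedback, some noise-dependent losses give $\mathrm{Reg}\ge LT/64$.*

Finally, the smallest positive memory already changes the dependence on $X$.

**Theorem 3.6.**

*(a) Let $X$ exceed an absolute constant, $\log_2X\le L\le X/2$, $A\le2^{\sqrt X}$, and $T\ge X^4A^3$. For every learner with bandit feedback, even one that knows $P$, some instance with memory one gives $\mathrm{Reg}=\Omega(X\sqrt{AT}/\log X)$.*

*(b) With memory $m$, bandit feedback, and known $P$, some learner has $\mathrm{Reg}\le X\sqrt{2LA^{m+1}T\log A}$. For $m=L-1$, it does not need to know $P$.*

Theorems 3.5 and 3.6 are proved in Appendix A.

## 4 Analysis

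Section 4.1 proves the main lower bound. Section 4.2 states three lemmas, and Section 4.3 combines them into the upper bound.

### 4.1 Proof of Theorem 3.2

We use the change of measure of Auer et al. (2002). Let $K=A^k\ge4$ and $\Delta=\min\{\rho/2,\frac18\sqrt{K/T}\}\le1/4$. Write $\mathbb P_a$ for the law of the interaction with secret $a$, and $\mathbb P_0$ for the law in which $b$ is an independent fair sign. Let $N_a$ count the episodes whose first $k$ actions are $a$.

Each episode reveals only the trajectory and $b$. Lemma 3.1 and the chain rule give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=-\tfrac12\log(1-4\Delta^2)\,\mathbb E_0N_a\le4\Delta^2\,\mathbb E_0N_a.$$

By Pinsker's inequality, $\mathbb E_aN_a\le\mathbb E_0N_a+T\Delta\sqrt{2\mathbb E_0N_a}$. Since $\sum_aN_a=T$,

$$\frac1K\sum_a\mathbb E_aN_a\le\frac TK+T\Delta\sqrt{\frac{2T}K}\le\frac T2.$$

For some secret, the regret is therefore at least $(L-k)\Delta T/2$. Finally, $S\ge\max\{2,X/(3k)\}$ gives $2\rho\ge4^{-k/S}\ge e^{-5k^2/X}$. ∎

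### 4.2 Approximating Policies in Low Dimension

**Bounding the high-degree part.** A trajectory reads $L$ entries of the table. The main lemma says that it is nevertheless close to a sum of functions of about $\sqrt X$ entries each.

**Lemma 4.1.** *For every transition, policy, and state $z$, the indicator $f$ that the policy visits $z$ satisfies, for all $d\ge0$,*

$$\sum_{|I|\ge d}\|f_I\|^2\le2\exp\Big(-\frac{d^2}{5\iota X}\Big).$$

The proof shows that two independent sets drawn with weights $\|f_I\|^2$ rarely have a large intersection. Independent, identically distributed sets of size at least $d$ share at least $d^2/X$ of the $X$ states on average, so large sets must be rare.

**Evaluating all policies from one distribution.** For $\delta\in(0,1)$, define

$$d=\Big\lceil\sqrt{5\iota X\log(2X/\delta^2)}\Big\rceil,\qquad D=(X^2A)^{d+1}.\tag{3}$$

**Lemma 4.2.** *For every transition $Q$, there are a distribution $\mu$ on $\Pi$ and weights $w:\Pi^2\to[-2D,2D]$ such that every residual*

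$$r_\pi=F_\pi-\sum_{\pi'}\mu(\pi')\,w(\pi,\pi')\,F_{\pi'}$$

*satisfies $\|r_\pi\|_Q^2\le2\delta^2$.*

**Handling the unknown transition.** The norm of a residual depends on the transition only through inner products between policies, and these can be learned.

**Lemma 4.3.** *For every $\nu\in(0,1)$, a fixed number $\mathrm{poly}(XA/\nu)$ of episodes suffices to compute a transition $\hat P$ with*

$$\mathbb E\max_{\pi,\pi'}\big|\langle F_\pi,F_{\pi'}\rangle_P-\langle F_\pi,F_{\pi'}\rangle_{\hat P}\big|\le\nu.$$

The three lemmas are proved in Appendix B.

### 4.3 Proof of Theorem 3.3 and Corollary 3.4

The bound involving $L\log A$ follows from Theorem 3.6(b) with $m=L-1$. For the other bound, set

$$\gamma=\frac\varepsilon4,\qquad\delta=\frac{\varepsilon}{16\sqrt{XA}},\qquad\nu=\frac{\delta^2}{5D^2},\qquad B=\frac{2DL}\gamma,$$

with $D$ given by (3). The learner proceeds as follows.

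1. Spend $n=\mathrm{poly}(XA/\nu)$ episodes computing $\hat P$ by Lemma 4.3.
2. Compute $\mu$ and $w$ by Lemma 4.2 with $Q=\hat P$.
3. In each remaining episode, with probability $\gamma$, play $\pi'\sim\mu$, observe its total loss $Y_t$, and set $\hat J_t(\pi)=w(\pi,\pi')Y_t/\gamma$ for all $\pi$.
4. With the remaining probability, play a policy drawn from exponential weights with $\eta=\sqrt{2X\log A/T}/B$, and set $\hat J_t=0$.

Each $r_\pi$ is a combination of the functions $F_{\pi'}$ whose coefficients have absolute sum at most $3D$. Expanding its squared norm gives

$$\mathbb E\max_\pi\|r_\pi\|_P^2\le2\delta^2+9D^2\nu\le4\delta^2.$$

Given the past, $\hat J_t(\pi)$ has mean $\sum_{\pi'}\mu(\pi')w(\pi,\pi')J_t(\pi')$. By Cauchy–Schwarz, this differs from $J_t(\pi)$ by at most $\sqrt{XA}\,\|r_\pi\|_P$. We pay this error once for the learner and once for the comparator. Since $|\hat J_t|\le B$, inequality (2) yields

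$$\mathrm{Reg}\le Ln+\gamma LT+4\delta\sqrt{XA}\,T+B\sqrt{2TX\log A}.$$

Each term is at most $\varepsilon LT/4$ once $T\ge\max\{4n/\varepsilon,\ 2^{11}D^2X\log A/\varepsilon^4\}$. This threshold is polynomial in $D/\varepsilon$, which proves Theorem 3.3.

For the corollary, $\log(1/\varepsilon)\le L\le X$ implies $\log(1/\varepsilon)\le\min\{L,\sqrt{X\log(1/\varepsilon)}\}$. Theorem 3.3 therefore gives the upper bound. For the lower bound, take

$$k=\Big\lfloor\min\Big\{\frac L2,\ \sqrt{\frac X5\log\frac1{64\varepsilon}}\Big\}\Big\rfloor\ge2.$$

At $T=A^k$, Theorem 3.2 gives regret at least $2\varepsilon LT$, so $T^\star(\varepsilon)>A^k$. The inequality $\log\frac1{64\varepsilon}\ge\frac14\log\frac1\varepsilon$ completes the proof. ∎

## 5 Conclusion

The rate $\tilde O(L\sqrt{XAT})$ requires the losses to be independent of earlier transition noise. One layer of dependence makes the regret nearly linear in $X$. Unrestricted dependence makes the number of episodes exponential in $\min\{L,\sqrt X\}$ at constant accuracy, even when it passes through one bit.

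Our bounds match up to logarithmic factors in the exponent, and the matching learner enumerates all policies. Removing those factors remains open. So do the case of constant width and the exact dependence on $L$ and $A$ for bounded memory.

## Appendix A. Omitted Details in Section 3

### A.1 Proof of Theorem 3.5

A *program* is a directed acyclic graph with a start node and two sinks labelled $\pm1$. Each non-sink node has two distinct successors and its own independent fair bit, which selects one of them. We count only non-sink nodes, and we allow unreachable ones. The output $f$ is the label of the sink reached from the start. All programs below have $\mathbb Ef=0$.

A *witness of degree $d$ and mass $c$* is a function $\psi$ of the bits such that

- $0\le f\psi\le1$ and $\mathbb E[f\psi]=c$;
- $\psi$ has conditional mean zero given any set of fewer than $d$ bits.

The mass can always be lowered by scaling.

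Let $U$ contain each node independently with probability $c$, independently of the bits. A program with output $g$ is *$(c,k,c')$-robust* if there are functions $\phi_U$ of the bits such that

- $0\le g\phi_U\le1$ and $\mathbb E[g\phi_U]\ge c'$;
- for each $U$, the function $\phi_U$ has conditional mean zero given all bits outside $U$ and fewer than $k$ other bits.

The composition $G\circ F$ replaces each node of $G$ by a separate copy of $F$, whose output serves as that node's bit.

**Lemma A.1.** *If $F$ has a witness of degree $d$ and mass $c$, and $G$ is $(c,k,c')$-robust, then $G\circ F$ has a witness of degree $kd$ and mass $c'$.*

*Proof.* Given all bits, put each node $v$ of $G$ into $U$ independently, with probability $f\psi$ evaluated on its copy. Let $y_v$ be that copy's output.

For any set $J$ of fewer than $d$ bits of the copy,

$$\mathbb E\big[\mathbf 1\{v\in U\}\,y_v\mid\text{bits in }J\big]=\mathbb E[\psi\mid\text{bits in }J]=0.$$

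So, given $v\in U$ and the bits in $J$, the output $y_v$ is fair. Taking $J=\emptyset$ and using $\mathbb Ey_v=0$ shows that $U$ is independent of $y=(y_v)_v$. Each node lies in $U$ with probability $c$.

Define $\Psi=\mathbb E[\phi_U(y)\mid\text{all bits}]$. Then $0\le g(y)\Psi\le1$ and $\mathbb E[g(y)\Psi]\ge c'$.

Now let $J$ contain fewer than $kd$ bits. Fewer than $k$ copies contain $d$ or more of them. Condition on $U$, on the bits in $J$, on the outputs of those copies, and on the outputs of the copies outside $U$. The remaining outputs are independent and fair, so $\phi_U(y)$ has conditional mean zero. Hence $\Psi$ has mean zero given the bits in $J$. ∎

We alternate two programs. A tree raises the mass, and a butterfly with two walkers raises the degree. Let $r$ be a large integer and $\eta_0=1/(64r)$.

**The tree.** Take a complete binary tree with $t$ levels whose output $g$ is the last bit read. Let $c=1/4$, and let $\beta$ be the mean of $g$ given $U$ and the bits outside $U$. Put

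$$\phi_U=\frac{g-\beta}{1+|\beta|}.$$

Under that conditioning, $\phi_U$ has mean zero and $g\phi_U\in[0,1]$ has mean $1-|\beta|$.

We have $\mathbb E\beta^2=\mathbb E[gg']$, where $g'$ is the output after resampling the bits in $U$. The two runs agree at a common node with probability $7/8$. If they separate before the last level, their outputs are independent. Thus $\mathbb E\beta^2\le(7/8)^{t-1}$. For some $t=O(\log r)$, the tree is $(1/4,1,1-\eta_0)$-robust and has $r^{O(1)}$ nodes.

**The butterfly.** Every level has node set $\{0,1\}^r$. A *pass* consists of $r$ levels, the $j$th of which overwrites coordinate $j$ with the current node's bit. There is exactly one path through a pass from any position to any other. Use $M=\lfloor2^r/(16r)\rfloor$ passes, start at $0^r$, and let the output $g$ be the last bit read. There are at most $4^r$ nodes.

Start a second walker at a uniform node of the first level. Let $u_i$ and $v_i$ be the two walkers' positions after $i$ passes. Call pass $i$ *free* if every node read by the four paths from $\{u_{i-1},v_{i-1}\}$ to $\{u_i,v_i\}$ lies in $U$.

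Let $k=\lceil M/2\rceil$. Let $H$ be the event that the walkers never meet, their outputs differ, and at least $k$ passes are free. Put $\phi_U=g\Pr[H\mid U,\text{bits}]$.

A pair of disjoint paths has the same probability as it has for independent walkers. Independent walkers meet with probability at most $Mr2^{-r}\le1/16$, and their outputs agree with probability $1/2$. With $c=1-\eta_0$, a pass fails to be free with probability at most $4r\eta_0$. By Markov's inequality, fewer than $k$ passes are free with probability at most $1/8$. Hence $\mathbb E[g\phi_U]=\Pr[H]\ge1/4$.

Fix $U$, the bits outside $U$, and fewer than $k$ further bits. For a pair of paths in $H$, let $i$ be the first free pass that contains none of the further bits. Exchange $u_{i'}$ and $v_{i'}$ for all $i'\ge i$.

The walkers meet after step $j$ of pass $i$ exactly when $u_i,v_i$ agree in their first $j$ coordinates and $u_{i-1},v_{i-1}$ agree in the rest. The exchange therefore preserves disjointness. It also preserves the set of free passes, so it is an involution on $H$.

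The exchange preserves conditional probability as well. Pass $i$ contributes $2^{-2r}$ in both cases, and every other pass uses the same two paths. Since the exchange reverses $g$, the conditional mean of $g\mathbf 1_H$ is zero. The butterfly is thus $(1-\eta_0,k,1/4)$-robust.

**The recursion.** Let $F_0$ be a single node, and let $F_{j+1}=\text{butterfly}\circ(\text{tree}\circ F_j)$. By Lemma A.1, $F_j$ has a witness of degree $k^j$ and mass $1/4$. It has $N^j$ nodes, where $N\le4^rr^{O(1)}$.

Since $k\ge2^r/(64r)$, we can fix $r$, depending only on $\kappa$, so that $k\ge N^{(1-\kappa)/2}$. Take the largest $j$ with $n=N^j\le L/2$. For large $L$, the program $F_j$ has a witness $\psi$ of mass $1/4$ and degree

$$d\ge\big(L/(2N)\big)^{(1-\kappa)/2}\ge L^{1/2-\kappa}+10.$$

**The MDP.** Order the nodes topologically, with the start first and each copy listed consecutively. The *frontier* after $h$ nodes consists of the later nodes and the sinks that have an edge from one of the first $h$ nodes.

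In $G\circ F$, a frontier element lies in the frontier of the current copy, is the start of a copy, or is a sink. Each composition therefore increases the maximum frontier size by at most $N+2$. All frontiers of $F_j$ have size $O_\kappa(\log L)$.

For $h<n$, layer $h$ consists of the frontier after $h$ nodes together with node $h+1$. Under every action, node $h+1$ moves uniformly to one of its two successors, and the other states wait. From layer $n$ on, the sinks continue as two lanes.

A policy amounts to a choice $a\in\mathcal A^n$ of one action per node. Draw a uniform secret $a^\star\in\mathcal A^n$, and read the bit of node $v$ from the entry $\xi_t(v,a^\star_v)$. Draw a sign $b_t$ with conditional mean $\psi/2$, and give loss one to lane $-b_t$ only.

A policy that ends in lane $y$ has expected loss $(L-n)(1-\mathbb E[b_ty])/2$. For the secret policy, $\mathbb E[b_ty]=1/8$.

**The regret.** When the learner plays $a_t$, reveal to it all entries $\xi_t(v,a_{t,v})$. Let $m_t\in[-\frac12,\frac12]$ be the mean of $b_t$ given these entries. By (1), for fixed $a_t$ and $a^\star$,

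$$\mathbb Em_t^2=\chi(a_t,a^\star):=\frac14\sum_I\|\psi_I\|^2\,\mathbf 1\{a_t=a^\star\text{ on }I\}.$$

Since $\psi_I=0$ for $|I|<d$, the average of $\chi(a,a^\star)$ over $a^\star$ is at most $A^{-d}$ for every $a$. The learner's correlation with $b_t$ is at most $\sqrt{\chi(a_t,a^\star)}$.

Let $\mathbb P_0$ be the law in which the signs $b_t$ are independent and fair. As $-\frac12\log(1-m^2)\le m^2$ for $|m|\le\frac12$,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{a^\star})\le\sum_t\mathbb E_0\,\chi(a_t,a^\star).$$

By Pinsker's and Jensen's inequalities, the learner's total correlation, averaged over $a^\star$, is at most

$$TA^{-d/2}+T\sqrt{TA^{-d}/2}\le T/16,$$

where we used $T\le2^{-10}A^d$. The average regret is at least $\frac{L-n}2(\frac18-\frac1{16})T\ge LT/64$. ∎

### A.2 Proof of Theorem 3.6(a)

We use the moment-matching priors of Cai and Low (2011, Lemma 1, together with Bernstein's rate for approximating $|u|$). There is an absolute constant $c_0>0$ with the following property. For every $r\ge1$, there are distributions $\nu_0,\nu_1$ on $[-1,1]$ with the same first $r$ moments and $\mathbb E_{\nu_1}|u|-\mathbb E_{\nu_0}|u|\ge c_0/r$.

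**The instance.** Let $S$ be the largest power of two at most $X/8$. A deterministic binary tree leads to $S$ leaves. Call the $K=SA$ pairs at the leaves *rows*. Every row leads to a uniform state of a layer $\mathcal Y$ of size $S$, which is followed by a single chain to $x_L$. Give each action a sign $e(a)$, using both signs.

Set $n=\lceil48T/(KS)\rceil\ge K^2$ and $\delta=n^{-1/2}$. Given parameters $\theta_{i,y}\in[-\delta,\delta]$ and the table, draw for each $y\in\mathcal Y$ a sign $Z_y$ with mean

$$\frac S{S-1}\sum_i\theta_{i,y}\Big(\mathbf 1\{\xi(i)=y\}-\frac1S\Big).$$

This is possible because $K\delta\le1$. Set $\ell(y,a)=(1-e(a)Z_y)/2$, and let all other losses be zero. These losses have memory one.

If the learner uses row $i$ and reaches $y$, it observes a sign with mean $\theta_{i,y}$. The best expected loss through row $i$ is $(1-v_i)/2$, where $v_i=\frac1S\sum_y|\theta_{i,y}|$, and a policy attains it.

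Take $r=2\log_2S+7$ and a uniform row $j$. Draw the values $\theta_{i,y}/\delta$ independently, from $\nu_1$ in row $j$ and from $\nu_0$ elsewhere. The *null* prior uses $\nu_0$ in every row.

**Row $j$ is rarely played.** Consider the first $n$ signs observed at one cell $(j,y)$. Under $\nu_s$, their density relative to fair signs is

$$\sum_{I\subseteq[n]}\delta^{|I|}\,\mathbb E_{\nu_s}[u^{|I|}]\prod_{l\in I}z_l.$$

By orthogonality, the total variation distance between the two laws is at most

$$\Big(\sum_{l>r}\binom nl\delta^{2l}\Big)^{1/2}\le\Big(\sum_{l>r}\frac1{l!}\Big)^{1/2}\le\frac1{8S}.$$

We can therefore couple the actual run with a null run so that the first $n$ signs agree in all $S$ cells of row $j$, except with probability $1/8$. All other randomness is shared.

In the null run, row $j$ is played more than $8T/K$ times with probability at most $1/8$. By a Chernoff bound, some state occurs more than $n$ times among its first $\lfloor8T/K\rfloor$ successors with probability at most $S2^{-n}\le1/8$.

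Outside these three events the runs coincide, and row $j$ is played at most $8T/K\le T/2$ times. The learner thus plays other rows at least $T/4$ times in expectation.

**The regret.** Given $j$, the mean of $v_j$ exceeds that of every other $v_i$ by at least $c_0\delta/r$. Hoeffding's maximal inequality gives

$$\mathbb E\max_i\big|v_i-\mathbb E[v_i\mid j]\big|\le\delta\sqrt{\frac{\log(2K)}{2S}}=O(\delta X^{-1/4}).$$

For large $X$, the average regret is therefore at least

$$\frac{\delta T}2\Big(\frac{c_0}{4r}-O(X^{-1/4})\Big)=\Omega\Big(\frac{\sqrt{KST}}{\log X}\Big)=\Omega\Big(\frac{X\sqrt{AT}}{\log X}\Big).\qquad∎$$

### A.3 Proof of Theorem 3.6(b)

This is the Exp4 argument of Auer et al. (2002), applied to short pieces of the trajectory. For $h<L$, let $h'=\max\{0,h-m\}$. Call $\omega_h=(x_{h'},a_{h'},\dots,x_h,a_h)$ the *window* at step $h$.

The entries are independent and the losses have memory $m$. Hence the mean of $\ell_t(x_h,a_h)$, given the trajectory through $(x_h,a_h)$, depends only on $\omega_h$.

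Let $m_\pi(\omega)$ be the probability of a window under $\pi$, and let $\bar m_t=\sum_\pi p_t(\pi)m_\pi$. Play $\pi_t\sim p_t$ and set

$$\hat J_t(\pi)=\sum_{h<L}\frac{m_\pi(\omega_h)}{\bar m_t(\omega_h)}\,\ell_t(x_h,a_h).$$

This estimate is nonnegative and unbiased. By Cauchy–Schwarz,

$$\mathbb E\sum_\pi p_t(\pi)\hat J_t(\pi)^2\le L\sum_{h<L}\sum_{\omega_h}\max_\pi m_\pi(\omega_h)\le L\sum_{h<L}|\mathcal X_{h'}|A^{m+1}\le LXA^{m+1}.$$

The second inequality holds because, for a fixed first state and action sequence, the products of transition probabilities sum to one. Optimizing $\eta$ in (2) gives the bound.

If $m=L-1$, all windows start at $x_0$. The transition probabilities then cancel from $m_\pi/\bar m_t$. ∎

## Appendix B. Omitted Details in Section 4

### B.1 Proof of Lemma 4.1

Fix the policy $\pi$, and index the relevant entries by states, writing $\xi(x)=\xi(x,\pi(x))$. Let $R(x,y)$ indicate that the path from $x$ visits $y$, so that $f=R(x_0,z)$. Put $n=h(z)$ and $\theta=1/(2\iota)$. We first prove

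$$\sum_J\theta^{|J|}\|D_Jf\|^4\le2.\tag{4}$$

**Step 1: derivatives factor along a path.** For $h<n$,

$$f=\sum_{y\in\mathcal X_h}R(x_0,y)\,R(y,z).$$

The first factor depends only on layers before $h$. The second depends only on $\xi(y)$ and on layers after $h$. Thus $D_yf=R(x_0,y)\,D_yR(y,z)$, which involves no other entry of layer $h$.

Consequently $D_Jf=0$ unless $J=\{y_1,\dots,y_k\}$ has layers $i_1<\dots<i_k<n$. Set $y_{k+1}=z$ and $i_{k+1}=n$. Applying the identity at $y_k,\dots,y_1$ in turn gives

$$D_Jf=R(x_0,y_1)\prod_{a=1}^kD_{y_a}R(y_a,y_{a+1}).$$

The factors involve disjoint sets of layers, so they are independent.

For an indicator, $\|D_xR(x,y)\|^2$ is the probability that $R(x,y)=1$ and that resampling $\xi(x)$ changes it to zero. The original and resampled paths read independent entries until they meet, and they coincide afterward. So this is the probability that, of two independent trajectories from $x$, the first visits $y$ and the second avoids the first in all layers $h(x)+1,\dots,h(y)$.

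Let $\tau=(\tau_0,\dots,\tau_n)$ be a random trajectory from $x_0$. Let $s_\tau(i,j)$ be the probability that an independent trajectory from $\tau_i$ avoids $\tau_{i+1},\dots,\tau_j$. By the Markov property,

$$\|D_Jf\|^2=\mathbb E\Big[\mathbf 1\{J\cup\{z\}\subseteq\tau\}\prod_{a=1}^ks_\tau(i_a,i_{a+1})\Big].\tag{5}$$

**Step 2: reduction to meeting times.** Let $\sigma$ be an independent copy of $\tau$, and let $M=\{i\le n:\sigma_i=\tau_i\}$. By (5), $\|D_Jf\|^2\le\Pr[J\cup\{z\}\subseteq\sigma]$. Multiplying this bound by (5) and summing over $J$ gives

$$\sum_J\theta^{|J|}\|D_Jf\|^4\le\mathbb E\big[\mathbf 1\{n\in M\}\,W_n(n)\big].\tag{6}$$

Here, for $j\le m\le n$,

$$W_j(m)=\sum_{k\ge0}\ \sum_{\substack{i_1<\dots<i_k<j\\ i_1,\dots,i_k\in M}}\theta^k\prod_{a=1}^ks_\tau(i_a,i_{a+1}),\qquad i_{k+1}=m.$$

These sums satisfy $W_0(m)=1$ and, for $m>j$,

$$W_{j+1}(m)=W_j(m)+\mathbf 1\{j\in M\}\,\theta\,s_\tau(j,m)\,W_j(j).$$

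**Step 3: a supermartingale.** Condition on $\tau$. At each meeting time $j\in M$, define

$$\Phi=\sum_{m=j}^nW_j(m)^\iota.$$

If $j<n$ and there is no later meeting, set the next value of $\Phi$ to zero. Given $\sigma_0,\dots,\sigma_j$, the next meeting occurs by time $m$ with probability $1-s_\tau(j,m)$. The conditional mean of the next value is therefore

$$\sum_{m=j+1}^n\big(1-s_\tau(j,m)\big)\big(W_j(m)+\theta\,s_\tau(j,m)\,W_j(j)\big)^\iota.\tag{7}$$

For $u,v\ge0$ and $s\in(0,1]$, convexity with weights $1-s/\iota$ and $s/\iota$ gives

$$(u+\theta sv)^\iota\le(1-s/\iota)^{1-\iota}u^\iota+\frac s\iota(\iota\theta)^\iota v^\iota.$$

Bernoulli's inequality gives $(1-s/\iota)^{\iota-1}\ge1-s$, and $\iota\theta=1/2$. Hence, for all $s\in[0,1]$,

$$(1-s)(u+\theta sv)^\iota\le u^\iota+2^{-\iota}v^\iota.$$

Since $n2^{-\iota}\le1$, expression (7) is at most the current value of $\Phi$. So $\Phi$ is a supermartingale along the meeting times.

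Its initial value is $n+1\le2^\iota$, and its final value is $\mathbf 1\{n\in M\}W_n(n)^\iota$. By Jensen's inequality, the right side of (6) is at most 2. This proves (4).

**Step 4: large sets intersect.** By (1), inequality (4) reads

$$\sum_{I,I'}\|f_I\|^2\,\|f_{I'}\|^2\,(1+\theta)^{|I\cap I'|}\le2.$$

Let $\alpha=\sum_{|I|\ge d}\|f_I\|^2$, and assume $\alpha>0$. Draw $I$ and $I'$ independently among the sets of size at least $d$, with probabilities $\|f_I\|^2/\alpha$. By Cauchy–Schwarz,

$$\mathbb E|I\cap I'|=\sum_x\Pr[x\in I]^2\ge d^2/X.$$

Jensen's inequality gives $\alpha^2(1+\theta)^{d^2/X}\le2$. The lemma follows from $\log(1+\theta)\ge1/(2\iota+1)\ge2/(5\iota)$. ∎

### B.2 Proof of Lemma 4.2

Work in the finite-dimensional space with inner product $\langle\cdot,\cdot\rangle_Q$. Let $\mathcal V$ consist of the functions whose coordinates are sums of functions of at most $d$ entries.

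Each coordinate is spanned by products of $d$ indicators $\mathbf 1\{\xi(x,a)=y\}$, with repetition allowed. Hence $\dim\mathcal V\le D$. The function $F_\pi$ has at most $X$ nonzero coordinates, each the indicator of visiting a state. By Lemma 4.1 and (3), it is within distance $\delta$ of $\mathcal V$.

Set $\lambda=\delta^2/D$. For a distribution $\mu$, let $\Sigma=\sum_\pi\mu(\pi)F_\pi\otimes F_\pi$ and $\Gamma=\Sigma+\lambda\,\mathrm{Id}$. Choose $\mu$ to maximize $\log\det\Gamma$. First-order optimality gives, for every $\pi$,

$$\langle F_\pi,\Gamma^{-1}F_\pi\rangle_Q\le\mathrm{tr}(\Gamma^{-1}\Sigma)\le D+\delta^2/\lambda=2D.$$

For the second inequality, bound $\Gamma^{-1}\Sigma$ by the identity when taking the trace over $\mathcal V$, and by $\Sigma/\lambda$ over $\mathcal V^\perp$.

Define $w(\pi,\pi')=\langle F_{\pi'},\Gamma^{-1}F_\pi\rangle_Q$. Cauchy–Schwarz gives $|w|\le2D$. The residual is $r_\pi=F_\pi-\Sigma\Gamma^{-1}F_\pi=\lambda\Gamma^{-1}F_\pi$, so

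$$\|r_\pi\|_Q^2\le\lambda\langle F_\pi,\Gamma^{-1}F_\pi\rangle_Q\le2\delta^2.\qquad∎$$

### B.3 Proof of Lemma 4.3

We use Theorem 3.3 of Jin et al. (2020b) in the following form. For $\zeta\in(0,1)$, a procedure using $\mathrm{poly}(XA/\zeta)$ episodes returns a mixture of policies, with occupancy measure $\bar q$. With probability at least $1-\zeta$, we have $q^\pi(x,a)\le2XAL\,\bar q(x,a)$ for all $\pi$ and $a$, and for every state $x$ that some policy reaches with probability at least $\zeta$.

Play this mixture for $n'$ further episodes. Let $\hat P$ be their empirical transition, with uniform rows at unvisited pairs. Let $e(x,a)$ be the total variation distance between $P(\cdot|x,a)$ and $\hat P(\cdot|x,a)$.

Given the mixture and the number $N$ of visits to $(x,a)$, the mean of $e(x,a)$ is at most $\sqrt{X/(N+1)}$. Since $N$ is binomial, $\mathbb E[1/(N+1)]\le1/(n'\bar q(x,a))$. Thus $\mathbb E[\bar q(x,a)e(x,a)]\le\sqrt{X/n'}$, and

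$$\mathbb E\max_\pi\langle q^\pi,e\rangle\le(L+XA)\zeta+2(XA)^2L\sqrt{X/n'}.$$

Choosing $1/\zeta$ and $n'$ polynomial in $XA/\nu$ makes this at most $\nu/(2L)$.

Couple tables from $P$ and $\hat P$ optimally and independently at each pair. The two trajectories of $\pi$ differ only if the first visits a pair where the tables differ. Visiting a pair is independent of that pair's entries, so this event has probability at most $\langle q^\pi,e\rangle$. Since $\langle F_\pi(\xi),F_{\pi'}(\xi)\rangle\in[0,L]$,

$$\big|\langle F_\pi,F_{\pi'}\rangle_P-\langle F_\pi,F_{\pi'}\rangle_{\hat P}\big|\le L\,\langle q^\pi+q^{\pi'},e\rangle.$$

Taking the maximum and then the expectation proves the lemma. ∎

## AI Statement

This paper, including its proofs, was written by Claude, an AI model. It has not been refereed.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.
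- N. Bshouty and C. Tamon (1996). On the Fourier spectrum of monotone functions. *Journal of the ACM*.
- T. Cai and M. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.
- N. Cesa-Bianchi and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- N. Chatterji, A. Pacchiano, and P. Bartlett (2019). Online learning with kernel losses. *ICML*.
- D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer (2015). Approximate resilience, monotonicity, and the complexity of agnostic learning. *SODA*.
- O. Domingues, P. Ménard, E. Kaufmann, and M. Valko (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*.
- C. Jin, Z. Allen-Zhu, S. Bubeck, and M. Jordan (2018). Is Q-learning provably efficient? *NeurIPS*.
- C. Jin, T. Jin, H. Luo, S. Sra, and T. Yu (2020a). Learning adversarial Markov decision processes with bandit feedback and unknown transition. *ICML*.
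- C. Jin, A. Krishnamurthy, M. Simchowitz, and T. Yu (2020b). Reward-free exploration for reinforcement learning. *ICML*; arXiv:2002.02794.
- J. Kiefer and J. Wolfowitz (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*.
- A. Kulkarni, K. Nguyen, W. Chang, and Y. Dai (2026). Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214.
- T. Lancewicki, A. Rosenberg, and Y. Mansour (2022). Cooperative online learning in stochastic and adversarial MDPs. *ICML*.
- M. Li and T. Tsuchiya (2026). Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.
- Q. Liu, Y. Wang, and C. Jin (2022). Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits. *ICML*.
- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- A. Rosenberg and Y. Mansour (2019). Online convex optimization in adversarial Markov decision processes. *ICML*.
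- O. Schlisselberg, T. Lancewicki, and Y. Mansour (2026). Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474.
- Y. Tian, Y. Wang, T. Yu, and S. Sra (2021). Online learning in unknown Markov games. *ICML*.
- M. Zhang (2026). B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473.
- A. Zimin and G. Neu (2013). Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*.
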